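\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\fX}{\mathfrak X}
\newcommand{\fq}{\mathfrak q}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title[Control time of neutral network systems]{A dichotomy for the control time of neutral network systems with edgewise delays}
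\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we ask when the whole history of a neutral transport network can be approximately controlled in a fixed time. We consider finite networks with nonnegative coupling in which one vertex control feeds every edge. The delays act edge by edge through scalar measures, and each neutral measure has an atom at the maximal delay. We prove that the closed reachable spaces either increase strictly forever or are constant after an explicit time. The first case occurs exactly when a discrete Hardy inequality, built from the delay measures alone, holds. On trees directed away from the control, with one discrete neutral delay, the explicit time is sharp. In this setting, for regularly decaying Fourier coefficients of the retarded kernel, the threshold is that of quasi-analyticity.
\end{abstract}

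\maketitle

\section{Introduction}

This paper is about the time needed to control the transport network of neutral type
\begin{equation}\label{sys}
\begin{cases}
(\partial_t+\partial_x)\varrho^j(t,x)=\displaystyle\int_{-r}^0z^j(t+\theta,x)\,d\gamma_j(\theta),& x\in(0,\tau_j),\\[2mm]
\varrho^j(t,x)=z^j(t,x)-\displaystyle\int_{-r}^0z^j(t+\theta,x)\,d\eta_j(\theta),& x\in(0,\tau_j),\\[2mm]
\varrho^j(t,0)=\displaystyle\sum_{k=1}^mB_{jk}\,\varrho^k(t,\tau_k)+K_jv(t),
\end{cases}
\end{equation}
for $j=1,\dots,m$. Here $z^j$ is the density on the $j$-th edge, $\tau_j>0$ is the time needed to cross that edge, the matrix $B$ distributes the material at the vertices, and $v$ is a scalar control. This is the system of El Gantouh and Hadd \cite{EH} with one vertex control, no distributed control, and scalar delay operators on each edge. Their variable speeds and real absorption rates disappear if one takes the travel time as coordinate and multiplies the unknown by a positive function of $x$. Both operations commute with the delays.

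The state of \eqref{sys} contains the history $z(t+\theta,x)$, a function of two variables, whereas the control is a function of one. Approximate controllability is studied in \cite{EH} in free time, that is, the control time may depend on the target and on the precision. We ask when a single time serves all targets, and what that time is.

For flows without delays, whose vertex control goes back to \cite{EKNS}, the answer is known. Chitour, Fueyo, Mazanti and Sigalotti \cite{CFMS2} proved that approximate controllability in free time is equivalent to approximate controllability in time $\tau_1+\dots+\tau_m$. They obtained a similar bound for difference delay equations in \cite{CFMS1}. In both cases the state consists of finitely many functions of one variable. For partial differential equations with interior memory, \cite{CZZ,LZZ} use moving distributed controls to drive the solution and a memory integral to zero. We know of no criterion for a finite control time for the history of \eqref{sys}.

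In this paper, we give such a criterion. We assume that $B$ and $K$ are nonnegative, that the control feeds every edge, that no delay measure has an atom at $0$, and that every $\eta_j$ has an atom at $-r$. To the delay measures we attach a bounded sequence $\varepsilon_n\ge0$, $n\in\Z$. When $\eta_j=d_j\delta_{-r}$, one may take
\[
\varepsilon_n=\max_j\Big|\int_{-r}^0e^{(\log d_j+2\pi in)\theta/r}\,d\gamma_j(\theta)\Big| .
\]
With $\kappa_n=1/\log(e+1/\varepsilon_n)$, consider the inequality
\begin{equation}\tag{H}\label{H}
\Big(\sum_{n}\frac{|f_n|}{1+|n|}\Big)^2\le C\Big(\sum_{n\ne k}\frac{(f_n-f_k)^2}{(n-k)^2}+\sum_n\kappa_nf_n^2\Big)
\end{equation}
for all finitely supported real sequences $f$. Our main result, Theorem \ref{main}, is a dichotomy. If \eqref{H} holds, every increase of the time enlarges the closed reachable space by infinitely many dimensions, so no finite time suffices. If \eqref{H} fails, every state that can be approximated in free time can be approximated in any time larger than
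\[
T_*=\tau_*+\nu r .
\]
Here $\tau_*$ is the total length of the network and $\nu$ is the number of distinct measures among the $\eta_j$. On a tree directed away from the control, $\tau_*$ is replaced by the depth of the tree, and $T_*$ is then sharp if $\eta_j=d_j\delta_{-r}$.

Both cases occur for systems that are controllable in free time. Take one edge of length $1$, with $r=2\pi$ and $\eta=\delta_{-2\pi}$. For $d\gamma=d\theta/(2-\cos\theta)$, the whole state is approximately controllable in every time larger than $1+2\pi$. For $d\gamma=e^\theta d\theta$, it is approximately controllable in free time but in no finite time. We do not treat the critical time $T=T_*$, the sharp time on general graphs, delays that couple different edges, or the purely retarded case.

The question resembles the type problem for measures \cite{BS,P}. Those results do not apply directly, because the transfer function of \eqref{sys} has in general infinitely many essential singularities. We do borrow three classical ideas from that subject. Non-density is detected through bounded point evaluations, as in the work of M.~Riesz and Mergelyan (see \cite{K2}). The alternative is decided by the size of a sequence of small holes in the plane, as in the work of Benedicks \cite{Be} and Koosis \cite{K1} on slit domains. Finally, a logarithmic integral is bounded through an energy estimate, as by Beurling and Malliavin \cite{BM}. The versions that we need are proved below.

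The article has four further sections. Section \ref{s2} contains the background on the symbols of \eqref{sys} and on \eqref{H}. Section \ref{s3} treats the case where \eqref{H} fails. Section \ref{s4} treats the opposite case and states the dichotomy. Section \ref{s5} computes the minimal time on trees.

\section{Some background on the symbols and on the Hardy inequality}\label{s2}

We work under the following assumptions.
\begin{itemize}
\item[\textbf{(A1)}] $\eta_j$ and $\gamma_j$ are complex Borel measures on $[-r,0]$ with no atom at $0$, and $\eta_j(\{-r\})\ne0$, for every $j$.
\item[\textbf{(A2)}] $B$ and $K$ have nonnegative entries, and for every $j$ there is $i\ge0$ with $(B^iK)_j>0$.
\end{itemize}
Multiplying $t$ and $x$ by the same constant, we normalize $r=2\pi$, but we keep the letter $r$ in the formulas. We write $\mu^\pm=\max(0,\pm\Re\mu)$, and $D(\mu,\rho)$ for a disc. A strip is a set $\{|\Re\mu|\le\mathrm{const}\}$. The letters $c,C$ denote positive constants. Standard facts on subharmonic functions and Hardy spaces can be found in \cite{K2,Ra}.

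\subsection{Symbols and reachable spaces}
Define
\[
a_j(\mu)=1-\int_{-r}^0e^{\mu\theta}d\eta_j(\theta),\quad
\ell_j(\mu)=\int_{-r}^0e^{\mu\theta}d\gamma_j(\theta),\quad
h_j=\frac{\ell_j}{a_j},\quad \lambda_j(\mu)=\mu-h_j(\mu).
\]
Let $\Sigma_j$ be the zero set of $a_j$, and let $\Sigma=\bigcup_j\Sigma_j$.

\begin{lemma}\label{zeros}
Each $\Sigma_j$ is nonempty. There are $\sigma\ge1$ and $N\in\mathbb N$ such that $\Sigma\subset\{|\Re\mu|<\sigma\}$, every disc of radius $3$ contains at most $N$ points of $\Sigma$, and for all $\mu\in\C$
\[
|a_j(\mu)|+|\ell_j(\mu)|\le Ce^{r\mu^-},\qquad
|a_j(\mu)|\ge c\,e^{r\mu^-}\min\{1,\dist(\mu,\Sigma_j)\}^N .
\]
Moreover, $h_j\to0$ uniformly as $\Re\mu\to+\infty$.
\end{lemma}

\begin{proof}
The upper bound is clear. By (A1), $a_j\to1$ and $\ell_j\to0$ as $\Re\mu\to+\infty$, while $e^{r\mu}a_j\to-\eta_j(\{-r\})\neq0$ as $\Re\mu\to-\infty$, all uniformly. These limits are impossible for a function $e^{\alpha\mu+\beta}$, so $\Sigma_j\ne\emptyset$ by Hadamard's theorem. They also give the lower bound for $|\Re\mu|\ge\sigma$, with $\sigma$ large.

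Let $\mu_0=\sigma+iy$ and $\rho=2\sigma+6$. Jensen's formula bounds the number of zeros of $a_j$ in $D(\mu_0,2\rho)$, with multiplicities, uniformly in $y$. Divide $a_j$ by the monic polynomial with these zeros. The quotient is zero-free and uniformly bounded on $D(\mu_0,2\rho)$, and its modulus is uniformly bounded below at $\mu_0$. By Harnack's inequality it is bounded below on $D(\mu_0,\rho)$. This gives the remaining assertions.
\end{proof}

Put $E(\mu)=\operatorname{diag}(e^{-\tau_j\lambda_j(\mu)})$ and $W=(I-BE)^{-1}K$.

\begin{lemma}\label{transfer}
There is $s\ge\sigma+6$ such that $\|BE(\mu)\|\le1/2$ for $\Re\mu\ge s$, and $c\le|W_j(\mu)|\le C$ for $\Re\mu=s$ and all $j$.
\end{lemma}

\begin{proof}
Only the lower bound needs proof. The Neumann series writes $W_j$ as a sum over the walks from the control to the entrance of edge $j$. Each walk contributes a positive weight times the product of the factors $e^{-\tau_i\lambda_i}$ along it. By (A2) such walks exist, and finitely many of them have the minimal length $l_j$. Since $h_i\to0$, dominated convergence shows that $e^{\mu l_j}W_j(\mu)$ tends to the sum of their weights, uniformly as $\Re\mu\to+\infty$.
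\end{proof}

We use the spaces $X=\prod_jL^2(0,\tau_j)$, $\cH=L^2([-r,0];X)$ and $\cX=X\times\cH$. The state at time $t$ is $(\varrho(t),z_t)\in\cX$, where $z_t(\theta)=z(t+\theta)$; see \cite[Section 3]{EH} for well-posedness. We only need solutions that start from rest. Their Laplace transforms in $t$ are
\begin{equation}\label{mult}
\hat\varrho^j(\mu,x)=e^{-\lambda_j(\mu)x}W_j(\mu)\hat v(\mu),\qquad \hat z^j=\hat\varrho^j/a_j .
\end{equation}
These multipliers are bounded and holomorphic for $\Re\mu\ge s$, uniformly in $x$. So they define causal operators that are bounded for the norm $\|e^{-st}v\|_{L^2}$. Integrating along characteristics, we see that the state at time $0$ depends continuously on $e^{-st}v\in L^2(-\infty,0)$.

\begin{definition}
Let $\cR_\cX(T)$ be the closure of the set of states $(\varrho(0),z_0)$ produced from rest by controls $v\in L^2(-T,0)$. Let $\cR_\cH(T)$ be the closure of the set of corresponding histories $z_0$. For $\fX\in\{\cX,\cH\}$, let $\cR_\fX(\infty)$ be the closure of $\bigcup_T\cR_\fX(T)$. The system is $\fX$-approximately controllable in time $T$ if $\cR_\fX(T)=\fX$, and in free time if $\cR_\fX(\infty)=\fX$.
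\end{definition}

\subsection{The weights}
Let $\delta_0=1/(2N+2)$ and
\[
\Lambda_0=1+\max_j\,\sup\{|h_j(\mu)|:\dist(\mu,\Sigma_j)\ge\delta_0\},
\]
which is finite by Lemma \ref{zeros}. Fix any $\Lambda\ge8\Lambda_0$.

\begin{definition}\label{weights}
For $n\in\Z$, let $\Pi_n=\{n\le\Im\mu<n+1\}$ and
\[
\varepsilon_n=\max_j\,\sup_{\mu\in\Pi_n}\,\max\big\{0,\,|\ell_j(\mu)|-\Lambda|a_j(\mu)|\big\},\qquad
\kappa_n=\frac1{\log(e+1/\varepsilon_n)},
\]
with $\kappa_n=0$ if $\varepsilon_n=0$. Condition \eqref{H} refers to these weights.
\end{definition}

The function $|\ell_j|-\Lambda|a_j|$ can be positive only within distance $\delta_0$ of $\Sigma_j$, so $(\varepsilon_n)$ is bounded. Theorem \ref{main} will show that the validity of \eqref{H} does not depend on $\Lambda$. We write
\[
\cE(f)=\sum_{n\ne k}\frac{(f_n-f_k)^2}{(n-k)^2},\qquad \fq(f)=\cE(f)+\sum_n\kappa_nf_n^2 .
\]
Two elementary estimates will be used several times:
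\begin{equation}\label{elem}
\sum_n\kappa_n\max_{|k-n|\le3}f_k^2\le C\fq(f),\qquad
\cE\big(\max_if^i\big)\le\sum_i\cE(f^i).
\end{equation}
The first follows from $\kappa_n\le1$ and $f_k^2\le2f_n^2+2(f_k-f_n)^2$. The second follows from $|\max x_i-\max y_i|\le\max|x_i-y_i|$.

\begin{remark}\label{point}
Suppose that $\eta_j=d_j\delta_{-r}$. Then $a_j$ has exactly one zero $\mu_{j,n}=\mu_{j,0}+in$ in each $\Pi_n$, and it is simple. Put $\tilde\varepsilon_n=\max_j|\ell_j(\mu_{j,n})|$. On a strip, $\ell_j$ is Lipschitz and $|a_j|\ge c\dist(\cdot,\Sigma_j)$. Hence $\tilde\varepsilon_n\le\varepsilon_n\le\max_{|k-n|\le1}\tilde\varepsilon_k$ for large $\Lambda$. By \eqref{elem}, we may then use $\tilde\varepsilon_n$ in \eqref{H}, as we did in the introduction.
\end{remark}

The next lemma finds a disc of frequencies at which an edge amplifies strongly.

\begin{lemma}\label{disc}
Let $|\ell_j(\mu_*)|-\Lambda|a_j(\mu_*)|\ge\varepsilon>0$ and $M\ge\Lambda$. Then $D(\mu_*,3)\setminus\Sigma_j$ contains a closed disc of radius $c(\varepsilon/M)^{N+1}$ on which $\Re h_j\ge M$. The constant $c$ does not depend on $\mu_*,\varepsilon,M$.
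\end{lemma}

\begin{proof}
Write $h=h_j$. The point $\mu_*$ lies in a fixed strip, where $|\ell_j|-\Lambda|a_j|$ is bounded and Lipschitz. So this function is positive on a disc about $\mu_*$ of radius $c\varepsilon\le1/4$. That disc contains a point $\mu_1$ with $\dist(\mu_1,\Sigma_j)\ge c_1\varepsilon$, and $|h(\mu_1)|>\Lambda$. Since $2N\delta_0<1$, some circle $\Gamma$ about $\mu_1$, of radius in $[1,2]$, stays at distance at least $\delta_0$ from $\Sigma_j$. Let $\rho=c_2\varepsilon/M$, with $c_2$ so small that $\rho<\min(\delta_0,c_1\varepsilon/2)$ and $8Nc_2\le c_1$. Let $O$ be the interior of $\Gamma$ with the closed discs of radius $\rho$ about the points of $\Sigma_j$ removed.

Suppose that $\Re h\le2M$ on $\overline O$. Then $w=4Mh/(4M-h)$ is holomorphic near $\overline O$, and $|w|\le\min(4M,2|h|)$ on $\overline O$. Cauchy's formula gives
\[
|w(\mu_1)|\le2\Lambda_0+\frac{4M\cdot N\rho}{c_1\varepsilon/2}\le3\Lambda_0 .
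\]
But $1/w=1/h-1/(4M)$ gives $|w(\mu_1)|\ge\Lambda/2\ge4\Lambda_0$, a contradiction. Hence $\Re h(\mu_2)>2M$ at some $\mu_2\in\overline O$. By Lemma \ref{zeros} and Cauchy's estimate, $|h'|\le C\rho^{-N-1}$ on $D(\mu_2,\rho/4)$. A disc of radius $c\rho^{N+1}$ about $\mu_2$ has the required property.
\end{proof}

\subsection{The Hardy inequality}
We first show that \eqref{H} improves itself. For $R\ge4$ put $\kappa_n^R=\min\{\kappa_n,1/\log(R+|n|)\}$.

\begin{lemma}\label{improve}
If \eqref{H} holds, there is $\mathfrak e(R)$, tending to $0$ as $R\to\infty$, such that for all finitely supported $f\ge0$
\[
\Big(\sum_n\frac{f_n}{R+|n|}\Big)^2\le\mathfrak e(R)\Big(\cE(f)+\sum_n\kappa^R_nf_n^2\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{H}, the map $f\mapsto(f_n/(1+|n|))$ extends to a bounded operator from the Hilbert space defined by $\fq$ into $\ell^1$. This operator is compact, because weakly convergent sequences in $\ell^1$ converge in norm. Therefore
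\[
\mathfrak e_0(R):=\sup\Big\{\sum_n\frac{|f_n|}{R+|n|}:\fq(f)\le1\Big\}\longrightarrow0 .
\]
Now let $f\ge0$ satisfy $\cE(f)+\sum\kappa_n^Rf_n^2\le1$. Put $L_n=(R+|n|)^{1/2}$ and $\mathcal G=\{n:\kappa_n^R<\kappa_n\}$, so that $\sum_{\mathcal G}f_n^2/\log L_n\le2$. Define
\[
\psi^n_k=\max\Big\{0,\,1-\frac{\log(1+|k-n|)}{\log L_n}\Big\},\qquad w=\max_{n\in\mathcal G}f_n\psi^n ,
\]
with $w=0$ if $\mathcal G$ is empty. For $k\ge0$ we have $\sum_{l>k}(l-k)^{-2}\log^2\frac{1+l}{1+k}\le C/(1+k)$. Summing over $k<L_n$ gives $\cE(\psi^n)\le C/\log L_n$, and then $\cE(w)\le C$ by \eqref{elem}. The sequence $f'=\max(0,f-w)$ vanishes on $\mathcal G$ and satisfies $f'\le f$. Hence $\fq(f')\le C$.

On the support of $\psi^n$, $L_k$ is comparable to $L_n$. Thus
\[
\sum_kw_k^2L_k^{-3/2}\le C\sum_{n\in\mathcal G}f_n^2L_n^{-1/2}\le C,\qquad
\sum_k\frac{w_k}{R+|k|}\le C\Big(\sum_kL_k^{-5/2}\Big)^{1/2}\le CR^{-1/8}.
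\]
Since $f\le f'+w$, we obtain $\sum f_n/(R+|n|)\le C\mathfrak e_0(R)+CR^{-1/8}$.
\end{proof}

Here are three explicit tests. The second shows that \eqref{H} is not equivalent to the convergence of a logarithmic sum, since a set of frequencies of density zero can force it.

\begin{proposition}\label{tests}
\emph{(a)} \eqref{H} holds if $\sum_n(1+n^2)^{-1}\log\varepsilon_n>-\infty$.

\emph{(b)} \eqref{H} holds if, for some $p>0$, $\varepsilon_n\ge c|n|^{-p}$ for all $n=\pm\lfloor k^{3/2}\rfloor$, $k\ge1$.

\emph{(c)} \eqref{H} fails if $\varepsilon_n\le Ce^{-w_n}$ for $n\ge1$, where $w_n>0$ is nondecreasing and $\sum w_n/n^2=\infty$.
\end{proposition}

\begin{proof}
Part (a) is the Cauchy--Schwarz inequality, since $\sum\kappa_n^{-1}(1+|n|)^{-2}<\infty$.

For (b), put $n_k=\lfloor k^{3/2}\rfloor$ and $e_k=\sum_{n_k<l<n_{k+1}}(f_l-f_{n_k})^2/(l-n_k)^2$. Then
\[
\sum_{n_k\le l<n_{k+1}}\frac{|f_l|}{l}\le C\big(k^{-1}|f_{n_k}|+k^{-3/4}e_k^{1/2}\big).
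\]
Sum over $k$, using Cauchy--Schwarz and $\kappa_{n_k}\ge c/\log(1+k)$. Negative indices are treated alike, and $|f_0|\le|f_1|+\cE(f)^{1/2}$.

For (c), let $\psi^k$ be the tent of height $1$ on $[2^k,2^{k+1}]$, and let $t_k=\min(1,2^{-k}w_{2^k})$. Then $\fq(\psi^k)\le C/t_k$ and $\sum t_k=\infty$. For $f=\max_{1\le k\le l}t_k\psi^k$, the left side of \eqref{H} is at least $c(\sum_{k\le l}t_k)^2$, while $\fq(f)\le C\sum_{k\le l}t_k$.
\end{proof}

\section{Saturation of the reachable spaces}\label{s3}

In this section we suppose that \eqref{H} fails. We start with a uniqueness theorem.

\begin{proposition}\label{unique}
Assume that \eqref{H} fails. Let $Y$ be holomorphic on $\C\setminus\Sigma$ and bounded on $\{\mu\notin\Sigma:\max_j|h_j(\mu)|\le M\}$ for every $M$. If $|Y(\mu)|\le Ce^{-\delta\Re\mu}$ for $\Re\mu\ge s+1$ and some $\delta>0$, then $Y=0$.
\end{proposition}

\begin{proof}
For $\zeta\in\Sigma\cap\Pi_n$ put $\rho_\zeta=\min\{1/2,\max_{|k-n|\le1}\varepsilon_k^{1/N}\}$. Let $\Omega$ be the complement of the closed discs with centres $\zeta$ and radii $\rho_\zeta$. On $\Omega\cap\Pi_k$ we have $|a_j|\ge c\varepsilon_k$ by Lemma \ref{zeros}, and $|\ell_j|\le\Lambda|a_j|+\varepsilon_k$. So the $h_j$, and hence $Y$, are bounded on $\Omega$.

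Suppose that $Y\neq0$. After multiplying $Y$ by a constant,
\[
G(\mu):=-\log|Y(\mu)|-\delta\max(0,\Re\mu-s)\ge1\quad\text{on }\Omega .
\]
Away from the zeros of $Y$, the distribution $-\Delta G$ is $\delta$ times the length measure on the line $\Re\mu=s$. Let $\varphi$ be a real continuous $H^1$ function whose support is compact in $\Omega$ and avoids these zeros. Testing against $\varphi^2/G$, as in Picone's inequality, gives
\[
\delta\int\frac{\varphi^2}{G}(s+iy)\,dy=\iint\Big(\frac{2\varphi\nabla\varphi\cdot\nabla G}{G}-\frac{\varphi^2|\nabla G|^2}{G^2}\Big)\le\iint|\nabla\varphi|^2 .
\]
Logarithmic cutoffs at the isolated zeros of $Y$ remove the requirement that the support avoid them. Since $Y$ is bounded and not identically zero on $\Re\mu\ge s$, the integral $\int G(s+iy)(1+y^2)^{-1}dy$ is finite. By Cauchy--Schwarz,
\begin{equation}\label{hardy2}
\Big(\int\frac{|\varphi(s+iy)|}{1+|y|}\,dy\Big)^2\le C\iint|\nabla\varphi|^2 .
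\end{equation}

Let $f\ge0$ be finitely supported, with piecewise linear interpolant $\tilde f$. Put $\varphi_0(\mu)=\tilde f(\Im\mu)$ for $|\Re\mu|\le s$, and extend $\varphi_0$ to the two remaining half-planes by the Poisson integral. Douglas' formula gives
\[
\iint|\nabla\varphi_0|^2=2s\int\tilde f'^{\,2}+\frac1\pi\iint\frac{(\tilde f(y)-\tilde f(t))^2}{(y-t)^2}\,dy\,dt\le C\cE(f).
\]
For $\rho$ slightly larger than $\rho_\zeta$, let $\chi_\zeta=\min\{1,\log^+(|\mu-\zeta|/\rho)/\log(1/\rho)\}$. Its Dirichlet integral is $2\pi/\log(1/\rho)$. As $\rho\downarrow\rho_\zeta$, this tends to a limit that is at most $C\max_{|k-n|\le1}\kappa_k$, where $\zeta\in\Pi_n$.

Apply \eqref{hardy2} to $\varphi=\varphi_0\min_\zeta\chi_\zeta$. This is allowed after a cutoff at infinity, because $\varphi_0=O(1/|\mu|)$. On $D(\zeta,1)$ we have $\varphi_0\le\max_{|k-n|\le2}f_k$, and each $\Pi_n$ contains a bounded number of points $\zeta$. By \eqref{elem} we obtain $(\sum f_n/(1+|n|))^2\le C\fq(f)$. As $\fq(|f|)\le\fq(f)$ for every real $f$, this proves \eqref{H}, a contradiction.
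\end{proof}

We call the network a \emph{tree} if each row of the matrix $[B,K]$ has exactly one nonzero entry. By (A2), it is then a rooted tree directed away from the control. In this case $\det(I-BE)=1$, and $W_j$ is a positive multiple of $\prod e^{-\tau_i\lambda_i}$, the product being over the ancestors $i$ of $j$.

Let $\tau_*$ be the largest length of a path from the root if the network is a tree, and $\tau_*=\sum_j\tau_j$ otherwise. Let $\nu$ be the number of distinct functions among the $a_j$, and let $A$ be their product. We set $T_*=\tau_*+\nu r$.

Consider a linear functional $\phi=(\phi^0,\phi^1)$ on $\cX$, with the bilinear pairing. Its value on the state at time $0$ has the form $\int_0^\infty y_\phi(t)v(-t)\,dt$, with $e^{-st}y_\phi\in L^2(0,\infty)$. Thus $\phi$ annihilates $\cR_\cX(T)$ if and only if $y_\phi=0$ on $(0,T)$. Taking $v(t)=e^{\mu t}$ for $t<0$ and using \eqref{mult}, we get for $\Re\mu>s$
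\begin{equation}\label{output}
\hat y_\phi=\sum_jW_jF_j,\qquad F_j(\mu)=\int_0^{\tau_j}\Psi_j(\mu,x)e^{-\lambda_j(\mu)x}dx,
\end{equation}
where
\[
\Psi_j(\mu,x)=\phi_j^0(x)+\frac1{a_j(\mu)}\int_{-r}^0\phi_j^1(\theta,x)e^{\mu\theta}d\theta .
\]

\begin{theorem}\label{saturate}
Assume \emph{(A1)} and \emph{(A2)}. If \eqref{H} fails, then $\cR_\fX(T)=\cR_\fX(\infty)$ for all $T>T_*$ and $\fX\in\{\cX,\cH\}$.
\end{theorem}

\begin{proof}
It suffices to treat $\cX$. Let $\phi$ annihilate $\cR_\cX(T)$, and put
\[
Y(\mu)=e^{T_*\mu}A(\mu)\det(I-BE(\mu))\,\hat y_\phi(\mu).
\]
By Cramer's rule, $\det(I-BE)W_j$ is a polynomial in the variables $e^{-\tau_i\lambda_i}$, $i\ne j$, of degree at most one in each. Hence $Y$ extends holomorphically to $\C\setminus\Sigma$. Where $\max_i|h_i|\le M$, we have
\[
|\det(I-BE)W_je^{-\lambda_jx}|\le C_Me^{\tau_*\mu^-},\qquad \|A(\mu)\Psi_j(\mu,\cdot)\|_{L^2}\le Ce^{\nu r\mu^-}.
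\]
For trees, the first bound comes from the product formula for $W_j$. So $Y$ is bounded on the part of this set where $\Re\mu\le s+1$. For $\Re\mu\ge s+1$, the vanishing of $y_\phi$ on $(0,T)$ gives $|Y(\mu)|\le Ce^{-(T-T_*)\Re\mu}$. Proposition \ref{unique} yields $Y=0$. Therefore $y_\phi=0$, and $\phi$ annihilates $\cR_\cX(\infty)$.
\end{proof}

\section{Frequency domain characterization of finite control time}\label{s4}

In this section we show that, under \eqref{H}, the final state bounds the Laplace transform of the control. Constants may depend on $T$, but not on $v$ unless we say so.

\subsection{Bounds on the control}
Let $v\in L^2(-T,0)$. Denote by $V(\mu)$, $P_j(\mu,x)$ and $Z_j(\mu,x)$ the transforms $\int_{-T}^0e^{-\mu t}(\cdot)\,dt$ of $v$, $\varrho^j$ and $z^j$. The inflow and the outflow of edge $j$ have the transforms $V_j=P_j(\cdot,0)$ and $U_j=P_j(\cdot,\tau_j)$. The functions $V,V_j,U_j$ are entire and $O(e^{T\mu^+})$, with a constant depending on $v$. Put
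\[
I_j(x)=\int_0^x\varrho^j(0,\xi)\,d\xi,\qquad
\|v\|_*=\|z_0\|_\cH+\sum_j\big(\|I_j\|_{L^2}+|I_j(\tau_j)|\big).
\]
We measure $\varrho(0)$ in this weak way in order to treat $\cH$ as well as $\cX$. Let
\[
\Theta^\eta_j(\mu,x)=\int_{-r}^0\int_\theta^0e^{\mu(\theta-t)}z^j(t,x)\,dt\,d\eta_j(\theta),
\]
and define $\Theta_j^\gamma$ in the same way. On a strip, their $L^2$ norms in $x$ are at most $C\|z_0\|_\cH$. Transforming \eqref{sys} gives
\[
P_j=a_jZ_j+\Theta_j^\eta,\qquad \varrho^j(0,\cdot)+(\mu+\partial_x)P_j=\ell_jZ_j-\Theta_j^\gamma .
\]
Hence $Q_j=P_j+I_j$, which is entire in $\mu$, satisfies
\begin{align}
Q_j(\zeta,x)&=\Theta_j^\eta(\zeta,x)+I_j(x),&&\zeta\in\Sigma_j,\label{atzero}\\
Q_j(\mu,x)&=e^{-\lambda_jx}V_j(\mu)+\int_0^xe^{-\lambda_j(x-\xi)}S_j(\mu,\xi)\,d\xi,&&\mu\notin\Sigma_j,\label{duhamel}
\end{align}
where $S_j=\lambda_jI_j-h_j\Theta_j^\eta-\Theta_j^\gamma$. Note that $Q_j(\cdot,\tau_j)=U_j+I_j(\tau_j)$.

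Fix $\delta\in(0,1]$ and put $\omega(\mu)=(e^{\delta\mu}-1)/\mu$. Suppose that $\|v\|_*\le1$. Then $\|\omega a_jS_j\|_{L^2(0,\tau_j)}\le C$ on any fixed strip. On that strip, \eqref{duhamel} with $x=\tau_j$ gives
\begin{align}
\omega U_j&=e^{-\tau_j\lambda_j}\omega V_j+O(1)&&\text{if }\dist(\mu,\Sigma_j)\ge c,\label{edge}\\
|\omega a_jV_j|&\le e^{\tau_j\Re\lambda_j}|\omega a_jU_j|+C&&\text{if }\Re\lambda_j\le0 .\label{amplify}
\end{align}
Combining \eqref{edge} with the vertex condition $V_j=\sum_kB_{jk}U_k+K_jV$, we obtain
\begin{equation}\label{line}
\omega V_j=W_j\,\omega V+O(1)\qquad\text{for }\Re\mu=s .
\end{equation}

\begin{definition}
A time $T>0$ is \emph{rigid} if the following hold, uniformly for $v\in L^2(-T,0)$ with $\|v\|_*\le1$:
\begin{itemize}
\item[(i)] the $V_j$ are bounded on compact subsets of $\{|\Re\mu|<s\}$;
\item[(ii)] for every $\alpha>0$ there is $C_\alpha$ such that $|V(\mu)|\le C_\alpha e^{(T+\alpha)\mu}$ for real $\mu\ge C_\alpha$.
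\end{itemize}
\end{definition}

\begin{lemma}\label{codim}
If $T<T'$ are rigid, then $\cR_\fX(T)$ has infinite codimension in $\cR_\fX(T')$, for $\fX\in\{\cX,\cH\}$.
\end{lemma}

\begin{proof}
By (ii) and homogeneity, $\|\cdot\|_*$ is a norm on $L^2(-T',0)$. Let $\mathcal V'$ be the completion, and let $\mathcal V$ be the closure of $L^2(-T,0)$ in it. By (ii) for $T'$, the value $V(\mu)$ is continuous for this norm when $\mu$ is real and large. So if $v\in L^2(-T',-T)\cap\mathcal V$, then (ii) for $T$ gives $V(\mu)=O(e^{(T+\alpha)\mu})$ as $\mu\to+\infty$, for every $\alpha>0$. This forces $v=0$, since otherwise $\limsup\mu^{-1}\log|V(\mu)|=-\inf\operatorname{supp}v>T$. Hence $\mathcal V$ has infinite codimension in $\mathcal V'$.

Choose $\zeta_j\in\Sigma_j$ and a small circle $\Gamma_j$ about $\zeta_j$ that avoids $\Sigma_j$. We have $|Q_j(\zeta_j,x)|\le\max_{\Gamma_j}|Q_j(\cdot,x)|$. Thus \eqref{atzero} and \eqref{duhamel} give
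\[
|I_j(x)|\le|\Theta_j^\eta(\zeta_j,x)|+C\Big(\max_{\Gamma_j}|V_j|+\|z_0\|_\cH+\int_0^x|I_j|\Big).
\]
By Gronwall's lemma,
\[
\|v\|_*\le C\|z_0\|_\cH+C\sum_j\Big(\max_{\Gamma_j}|V_j|+|I_j(\tau_j)|\Big).
\]
By (i) and Montel's theorem, the map $v\mapsto(V_j|_{\Gamma_j},I_j(\tau_j))_j$ is compact on $\mathcal V'$. An operator on a Banach space that is bounded below up to a compact term has finite-dimensional kernel and closed range (Peetre's lemma). This applies to $v\mapsto z_0$, both on $\mathcal V'$ and on $\mathcal V$. The two ranges are therefore $\cR_\cH(T')$ and $\cR_\cH(T)$, and their quotient has infinite dimension. The assertion for $\cX$ follows by projecting onto $\cH$.
\end{proof}

\begin{proposition}\label{rigid}
If \eqref{H} holds, every $T>0$ is rigid.
\end{proposition}

\begin{proof}
Take $\delta=1$ and $\|v\|_*\le1$. Define
\[
u_j=\log^+|\omega a_jV_j|,\qquad \tilde u_j=\log^+|\omega a_jU_j|,\qquad g(y)=\log^+|(\omega V)(s+iy)| .
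\]
The functions $u_j,\tilde u_j$ are continuous and subharmonic on $\C$, and $g$ is continuous with compact support. By \eqref{edge}, \eqref{line} and Lemma \ref{transfer},
\[
|u_j(s+iy)-g(y)|\le C,\qquad \tilde u_j(s+iy)\le g(y)+C .
\]
Both $u_j$ and $\tilde u_j$ become bounded above after subtracting $(T+r+1)|\Re\mu-s|$. Let $\mathcal Pg$ be the Poisson integral of $g$ on both sides of the line $\Re\mu=s$. The Phragm\'en--Lindel\"of principle gives
\begin{equation}\label{poisson}
u_j(\mu),\ \tilde u_j(\mu)\le C(1+|\Re\mu-s|)+\mathcal Pg(\mu).
\end{equation}

Put $J(R)=\int g(y)(R^2+y^2)^{-1}dy$. We claim that for every $\alpha\in(0,1]$ there is $R_\alpha\ge4$, independent of $v$, with
\begin{equation}\label{claim}
J(R_\alpha)\le\alpha .
\end{equation}
The function $J$ is continuous and decreases to $0$. It is therefore enough to suppose that $J(R)=\alpha$ for some $R\ge4$, and to bound $R$ in terms of $\alpha$. The constants in the next three steps do not depend on $R$ or $\alpha$.

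\emph{Step 1: a rough bound.} Average \eqref{poisson} over a unit disc centred at a point $\mu$ of a fixed strip. The averaged Poisson kernel at $t$ is at most $C/(1+|t-\Im\mu|^2)$, and hence at most $C(R+|\Im\mu|)^2/(R^2+t^2)$. Using only $J(R)\le1$, we get on that strip
\begin{equation}\label{rough}
u_j(\mu),\ \tilde u_j(\mu)\le C(R+|\Im\mu|)^2 .
\end{equation}

\emph{Step 2: an improved mean value inequality.} Let $b=10(2s+5)$. The area mean of $\mathcal Pg$ over the annulus $b<|\mu-s-iy|<2b$ has the form $(p*g)(y)$. Here $p$ is an average of Poisson kernels. It is an even probability density with $c\le(1+t^2)p(t)\le C$. We show that
\begin{equation}\label{sub}
(1+c\kappa_n^R)\,g(y)\le C+(p*g)(y),\qquad n\le y<n+1 .
\end{equation}

If $\varepsilon_n=0$, this follows from the sub-mean value property of $u_1$ and from \eqref{poisson}. Otherwise, choose $j$ and $\mu_*\in\Pi_n$ with $|\ell_j(\mu_*)|-\Lambda|a_j(\mu_*)|\ge\varepsilon_n/2$. Apply Lemma \ref{disc} with $M=C_1(R+|n|)^2$. We get a closed disc $D$, with centre $\mu_2$ and radius $\rho$, on which $\Re\lambda_j\le s-M$. If $C_1$ is large, \eqref{amplify} and \eqref{rough} give $u_j\le C$ on $D$. With $\mu_0=s+iy$, we also have
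\[
D\subset D(\mu_0,b/10),\qquad \log\frac b{2\rho}\le\frac C{\kappa_n^R}.
\]
For $\beta\in(b,2b)$, let $u^*$ be the harmonic function on $D(\mu_0,\beta)$ with boundary values $u_j$. Harnack's inequality gives $u^*\ge u^*(\mu_0)/2$ on $D$. So the nonnegative superharmonic function $u^*-u_j$ is at least $u^*(\mu_0)/2-C$ on $D$. Compare it with a multiple of $\log(b/(2|\mu-\mu_2|))$ on the annulus $\rho<|\mu-\mu_2|<b/2$. This yields
\[
u^*(\mu_0)-u_j(\mu_0)\ge\frac{\log5}{\log(b/(2\rho))}\max\Big\{0,\frac{u^*(\mu_0)}2-C\Big\}\ge c\kappa_n^R\,u_j(\mu_0)-C .
\]
The number $u^*(\mu_0)$ is the mean of $u_j$ on the circle of radius $\beta$. Averaging over the annulus and using \eqref{poisson} proves \eqref{sub}.

\emph{Step 3: the energy estimate.} Let $\vartheta(y)=(R^2+y^2)^{-1/2}$ and $f=g\vartheta$. Since $p$ is an even probability density,
\[
\int g\vartheta^2(g-p*g)=\frac12\iint p(y-t)\Big[(f(y)-f(t))^2-g(y)g(t)(\vartheta(y)-\vartheta(t))^2\Big]dy\,dt .
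\]
We have $|\vartheta(y)-\vartheta(t)|\le|y-t|\vartheta(y)\vartheta(t)$, so the subtracted term contributes at most $CJ(R)^2$. Multiply \eqref{sub} by $g\vartheta^2$ and integrate. We get
\[
\iint p(y-t)(f(y)-f(t))^2\,dy\,dt+\sum_n\kappa_n^R\int_n^{n+1}f^2\le C\big(J(R)+J(R)^2\big)\le C\alpha .
\]
By Jensen's inequality, the means $f_n=\int_n^{n+1}f$ satisfy $\cE((f_n))+\sum\kappa_n^Rf_n^2\le C\alpha$. Lemma \ref{improve} now gives
\[
\alpha^2=J(R)^2\le C\Big(\sum_n\frac{f_n}{R+|n|}\Big)^2\le C\,\mathfrak e(R)\,\alpha .
\]
This bounds $R$ in terms of $\alpha$ and proves \eqref{claim}.

\emph{Step 4: conclusion.} By \eqref{claim}, the bound \eqref{rough} holds with $R=R_1$. The maximum principle, on circles that avoid the zeros of $\omega a_j$, gives (i). For real $\mu\ge s+R_\alpha$, the Poisson inequality for $\omega V$ gives
\[
\log|(\omega V)(\mu)|\le(T+1)(\mu-s)+\frac{\mu-s}\pi J(\mu-s)\le\Big(T+1+\frac\alpha\pi\Big)\mu .
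\]
Since $\omega(\mu)\sim e^\mu/\mu$, this gives (ii).
\end{proof}

\subsection{The dichotomy}
Theorem \ref{saturate}, Lemma \ref{codim} and Proposition \ref{rigid} together prove our main result.

\begin{theorem}\label{main}
Assume \emph{(A1)} and \emph{(A2)}, and let $\fX\in\{\cX,\cH\}$.
\begin{itemize}
\item[\emph{(a)}] If \eqref{H} holds, then $\cR_\fX(T)$ has infinite codimension in $\cR_\fX(T')$ whenever $0<T<T'$.
\item[\emph{(b)}] If \eqref{H} fails, then $\cR_\fX(T)=\cR_\fX(\infty)$ for every $T>T_*=\tau_*+\nu r$.
\end{itemize}
\end{theorem}

\begin{corollary}
Under the same assumptions, the following are equivalent:
\begin{itemize}
\item[\emph{(a)}] system \eqref{sys} is $\fX$-approximately controllable in some finite time;
\item[\emph{(b)}] it is $\fX$-approximately controllable in every time $T>T_*$;
\item[\emph{(c)}] it is $\fX$-approximately controllable in free time, and \eqref{H} fails.
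\end{itemize}
\end{corollary}

\begin{remark}
The graph and its lengths enter $T_*$, but they play no part in deciding which case occurs. Moreover, suppose that \eqref{H} holds for the weights built from a single edge. Then no number of vertex controls gives approximate controllability in finite time. Indeed, the inflow of that edge is an element of $L^2(-T,0)$, and Theorem \ref{main}(a) applies to the edge alone.
\end{remark}

\section{Application: trees with one discrete neutral delay}\label{s5}

In this section the network is a tree, (A1) and (A2) hold, and
\[
\varrho^j(t,x)=z^j(t,x)-d_jz^j(t-r,x),\qquad d_j\ne0 .
\]
Thus $\tau_*$ is the depth of the tree and $\nu$ is the number of distinct $d_j$. The sets $\Sigma_j=\mu_{j,0}+i\Z$ are pairwise equal or disjoint, so $\Sigma$ is uniformly separated. We fix $\delta_1\in(0,1)$ such that the closed discs of radius $2\delta_1$ about its points are disjoint. We first show that $T_*$ cannot be lowered, whatever the retarded kernels are.

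\begin{theorem}\label{lower}
In this setting, $\cR_\fX(T)$ has infinite codimension in $\cR_\fX(T')$ whenever $0<T<T'<T_*$ and $\fX\in\{\cX,\cH\}$.
\end{theorem}

\begin{proof}
By Lemma \ref{codim}, it suffices to prove that every $T<T_*$ is rigid. Put $T_0=\max(0,T-\tau_*)$, and choose $\delta\in(0,1]$ and $\beta$ with $T_0+\delta<\beta<\nu r$. Let $\|v\|_*\le1$ and
\[
M=\max_j\sup_{|\Re\mu|\le s}\big(|\omega V_j|+|\omega U_j|\big)<\infty .
\]
Let $U$ be the transform of the outflow at the end of a longest path. By \eqref{mult} this outflow vanishes before the time $-T+\tau_*$. So $U=O(e^{T_0\mu^+})$, with a constant depending on $v$.

Let $\mathbb S=\{|\Re\mu|\le s,\ \dist(\mu,\Sigma)\ge\delta_1\}$. At each vertex of a tree, the transforms of the incident flows are fixed positive multiples of one another. On $\mathbb S$, the relation \eqref{edge} can be used in both directions. Moving through the tree, and using the maximum principle in the removed discs, we obtain $M\le C(1+\sup_{\mathbb S}|\omega U|)$.

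Next, for $\mu\in\mathbb S$ and a small $\beta'>0$, consider
\[
w\longmapsto\frac{e^{-\beta w}\omega(w)U(w)}{A(w)}\cdot\frac{\sinh\beta'(w-\mu)}{\beta'(w-\mu)^2}.
\]
By the choice of $\beta$, this function is $O(|w|^{-2})$ on the boundaries of large squares that stay at a fixed distance from $\Sigma$. So its residues sum to zero. As $|A'|\ge c$ on $\Sigma$ and $\sum_{\zeta\in\Sigma}|\zeta-\mu|^{-2}\le C$, it follows that
\begin{equation}\label{sample}
M\le C\Big(1+\sup_{\Sigma}|\omega U|\Big).
\end{equation}

Now let $\zeta\in\Sigma_j$. On the circle $|\mu-\zeta|=\delta_1$, formula \eqref{duhamel} gives
\[
\big|\omega(\mu)\big(Q_j(\mu,x)-e^{-\mu x}V_j(\mu)\big)\big|\le C(xM+1).
\]
By the maximum principle this holds at $\zeta$ as well. By \eqref{atzero}, $\|Q_j(\zeta,\cdot)\|_{L^2}\le C$. Averaging over $x\in(0,\alpha)$, for small $\alpha>0$, we get $|(\omega V_j)(\zeta)|\le C(\alpha M+\alpha^{-1/2})$. Solving the equation for $Q_j$ backwards from $x=\tau_j$ gives the same bound for $(\omega U_j)(\zeta)$.

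Given $\zeta\in\Sigma$, choose among the edges $j$ with $\zeta\in\Sigma_j$ one that is closest, in the undirected tree, to the end of the longest path. Then \eqref{edge} applies at $\zeta$ on every edge in between. Hence $|(\omega U)(\zeta)|\le C(\alpha M+\alpha^{-1/2})$, with $C$ independent of $\zeta$ and $\alpha$. For small $\alpha$, \eqref{sample} gives $M\le C$, which is (i). At the root, this gives $|\omega V|\le C$ on $\Re\mu=s$. The Phragm\'en--Lindel\"of principle yields $|\omega V|\le Ce^{(T+\delta)\Re\mu}$ for $\Re\mu\ge s$, and (ii) follows.
\end{proof}

To obtain explicit examples, we need a sufficient condition for controllability in free time.

\begin{lemma}\label{free}
Suppose in addition that the $d_j$ are pairwise distinct and that $\ell_j(\mu_{j,n})\ne0$ for all $j,n$. Then $\cR_\cH(\infty)=\cH$. If $m=1$, then also $\cR_\cX(\infty)=\cX$.
\end{lemma}

\begin{proof}
Suppose that $\phi\ne0$ and $y_\phi=0$, where $\phi^0=0$ or $m=1$. Choose an edge $j$ on which $\phi$ is nonzero and such that $\phi$ vanishes on all descendants of $j$. The terms with $i\ne j$ in \eqref{output} are holomorphic near $\Sigma_j$, and $W_j$ is holomorphic and nonzero there. Hence $F_j$ is entire. Dropping the index $j$, put
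\[
\psi(\mu,x)=\int_x^\tau e^{-\lambda(\xi-x)}\Psi(\mu,\xi)\,d\xi=e^{\lambda x}F(\mu)-\int_0^xe^{\lambda(x-\xi)}\Psi(\mu,\xi)\,d\xi .
\]
Then $-\partial_x\psi+\lambda\psi=\Psi$. Use the first formula when $\Re\lambda\ge0$ and the second otherwise. This gives
\begin{equation}\label{psi}
|\psi(\mu,x)|\le|F(\mu)|+C\|\Psi(\mu,\cdot)\|_{L^2}.
\end{equation}
So $\psi$ has at most a simple pole at each zero of $a$. There $\lambda$ has a true simple pole, and $\Psi$ has at most a simple one. The terms of order $-2$ in the differential equation show that the residue of $\psi$ vanishes. Hence $\psi$ is entire in $\mu$.

If $m=1$, then $F=0$. By \eqref{psi} and the maximum principle, $\psi$ is bounded. It tends to $0$ as $\mu\to+\infty$, so $\psi=0$.

If $\phi^0=0$, then $\Psi(\cdot,x)$ belongs to the Hardy space $H^2$ of $\{\Re\mu<-s\}$ for almost every $x$. Indeed, $1/(e^{r\mu}a)$ is bounded on that half-plane. By the first formula and the maximum principle, $\psi(\cdot,x)$ is bounded on $\{\Re\mu\ge-s\}$ and square integrable on the boundary. So it belongs to $H^2$ of $\{\Re\mu>-s\}$, and it is orthogonal to $\Psi(\cdot,x)$ on the line $\Re\mu=-s$. Integrate over this line the identity
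\[
|\psi(\mu,x)|^2=2\int_x^\tau\big(\Re(\Psi\overline\psi)-\Re\lambda\,|\psi|^2\big)\,d\xi .
\]
Since $\Re\lambda$ is bounded on the line, Gronwall's lemma gives $\psi=0$.

In both cases $\Psi=0$. So $\phi$ vanishes on edge $j$, a contradiction.
\end{proof}

\begin{corollary}\label{exact}
Under the assumptions of Lemma \ref{free}, form \eqref{H} with the sequence $\max_j|\ell_j(\mu_{j,n})|$.
\begin{itemize}
\item[\emph{(a)}] If \eqref{H} holds, the system is $\cH$-approximately controllable in free time, but in no finite time.
\item[\emph{(b)}] If \eqref{H} fails, it is $\cH$-approximately controllable in every time $T>\tau_*+mr$, and in no time $T<\tau_*+mr$.
\end{itemize}
For $m=1$ the same statements hold with $\cX$ in place of $\cH$.
\end{corollary}

\begin{proof}
Combine Remark \ref{point}, Theorems \ref{main} and \ref{lower}, and Lemma \ref{free}.
\end{proof}

\begin{example}
Take any tree, $r=2\pi$, distinct numbers $d_j>0$, and $d\gamma_j=d_j^{-\theta/r}k(\theta)\,d\theta$. Then $\ell_j(\mu_{j,n})=\int_{-2\pi}^0k(\theta)e^{in\theta}d\theta$. Proposition \ref{tests} decides the following cases.
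\begin{itemize}
\item For $k(\theta)=1/(2-\cos\theta)$, the coefficients are $\frac{2\pi}{\sqrt3}(2-\sqrt3)^{|n|}$. The infimum of the control times for the history is $\tau_*+2\pi m$.
\item For $k(\theta)=e^\theta$, the coefficients are $(1-e^{-2\pi})/(1+in)$. The history is approximately controllable in free time only.
\item For $k(\theta)=\sum_n\exp\big(-|n|/\log^\alpha(e+|n|)\big)e^{in\theta}$ with $\alpha>0$, a finite control time exists if and only if $\alpha\le1$. This is the Denjoy--Carleman threshold.
\end{itemize}
\end{example}

\begin{remark}
The last sentence of \cite[Theorem 4.1]{EH} asserts that a control time exists once the system is $\cX$-approximately controllable in free time. The kernel $e^\theta$ with $m=1$ shows that this cannot mean a single time valid for all targets. For \eqref{sys}, under (A1) and (A2), such a time exists precisely when \eqref{H} fails.
\end{remark}

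\end{document}
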